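# Optimal tolerance to client disagreement in projection-based Riemannian federated learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning on the Stiefel manifold $\mathrm{St}(d,p)$ can aggregate client models by projecting their arithmetic mean. This rule, RFedProj, accepts any local optimizer, but its analyses keep the clients in a small tube. We ask how far apart the clients may be before it breaks down, and whether another rule can withstand more. With $k$ clients, we prove that all weighted projected means exist when the pairwise distances are below $\sqrt{2j/(j-1)}$, where $j=\min\{k,d-p+2\}$. No continuous, consistent weighted rule that ignores zero weights reaches this threshold, so projection is optimal. With equal weights, the answer depends on the prime factors of $k$. For $d-p$ even and $2k\le d-p+3$, RFedProj is optimal among continuous, consistent, symmetric rules if and only if $k$ is a prime power or twice a prime power.

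**Keywords:** federated learning, Stiefel manifold, projected mean, Jung's theorem, equivariant topology

## 1. Introduction

### 1.1. Motivation

In Euclidean federated learning (FL), the server can average whatever models it receives [5]. For manifold-constrained parameters, Pautrel, Bouchard, Ginolhac and Mian [1] study two inexpensive replacements, inspired by the barycenters of [4]. RFedProj projects the ambient mean onto the manifold. RFedRL averages tangent lifts at the previous iterate and retracts the result. Both read only the final client models, so clients are free to choose their optimizer and the length of their local training.

This freedom has a limit. On the Stiefel manifold, the mean of sufficiently different models loses rank, and its projection is no longer unique. The analysis in [1] excludes this through a stepsize cap for local SGD, which does not cover other solvers. A solver-independent criterion should involve only the returned models, and the simplest such quantity is their largest pairwise distance. This leads to our question:

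*How much disagreement among $k$ clients does RFedProj tolerate, and can any aggregation rule, however expensive, tolerate more?*

### 1.2. Related work

Projection-based FL is developed in [1, 2, 3, 6], with convergence proofs that rely on the regularity of the projection near the manifold. General existence results for means give sufficient conditions, through curvature and injectivity radius [7] or through the reach [8].

Sharp values are known for spheres, that is, for $p=1$. There, Jung's theorem [9] gives the diameter at which a mean can vanish. The same diameter governs the filling radius [10] and the first topological change of Vietoris–Rips thickenings [11]. Mémoli and Wang [12] recently computed the least critical diameter of $k$ points on a sphere.

In the opposite direction, closed manifolds of positive dimension carry no continuous, symmetric, unanimous mean defined on all inputs [13, 14]. These theorems do not locate the disagreement at which means cease to exist. To our knowledge, that threshold has not been determined on Stiefel manifolds, and the equal-weight classification below is new even for spheres.

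We borrow several tools. The multiplier in our matrix inequality is in the style of linear programming bounds for spherical codes [18]. Euler classes of elementary abelian groups are the classical obstruction for prime powers [16]. Karasev and Landweber [15] test symmetric maps to spheres on regular configurations, using an analogue of the Hopf invariant. Our improved rule uses an equivariant map constructed by Avvakumov and Kudrya [17].

### 1.3. Contributions

Put $q=d-p$ and $\delta_j=\sqrt{2j/(j-1)}$, and let $D$ be the largest Frobenius distance between client models. Table 1 places our results.

**Table 1:** Guarantees and impossibility results for aggregation on $\mathrm{St}(d,p)$.

| Source | Projected mean exists for | No continuous rule exists at |
|---|---|---|
| Tube argument [1] | $D\le 1/2$ | – |
| Reach bound [8] | $D<1$ | – |
| Jung's theorem in $\mathbb R^d$ [9] | $D<\delta_{\min\{k,d+1\}}$ | – |
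| Spheres only [10, 11] | $D<\delta_{q+2}$ | $\delta_{q+2}$ (weighted, $k$ unrestricted) |
| Topological means [13, 14] | – | unrestricted $D$ |
| **This work** | $D<\delta_{\min\{k,q+2\}}$ | **the same value** (Theorems 4.5, 4.6(a)) |

- **Exact tolerance.** We prove a sharp Jung theorem on the Stiefel manifold. The threshold depends on $d$ and $p$ only through $q$. For $q\ge2$, we also find the exact worst-case conditioning below it.
- **Optimality for weighted aggregation.** For all $d>p$ and $k\ge2$, no admissible weighted rule tolerates more than projection.
- **An arithmetic dichotomy for equal weights.** For $q$ even and $2k\le q+3$, RFedProj can be beaten exactly when $k$ is neither a prime power nor twice one. The first such $k$ is $12$.

## 2. Geometric background

**Stiefel manifold and projection.** Let $\mathcal M=\mathrm{St}(d,p)=\{X\in\mathbb R^{d\times p}:X^\top X=I_p\}$, with $q=d-p\ge1$ and Frobenius norm $\|\cdot\|$. A matrix $A$ has a unique nearest point in $\mathcal M$ exactly when it has full column rank. That point is $\operatorname{uf}(A)=A(A^\top A)^{-1/2}$, and it satisfies [22, Ch. 8]

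$$\|\operatorname{uf}(A)-\operatorname{uf}(B)\|\le \frac{2\|A-B\|}{\sigma_{\min}(A)+\sigma_{\min}(B)}.\tag{1}$$

We write $\iota$ for the isometric embedding $y\mapsto\operatorname{diag}(I_{p-1},y)$ of $S^q\subset\mathbb R^{q+1}$ in $\mathcal M$. For $p\ge2$, the same letter denotes $Y\mapsto\operatorname{diag}(I_{p-2},Y)$ on $\mathrm{St}(q+2,2)$.

**Regular simplices.** Let $W_k=\{a\in\mathbb R^k:\sum_i a_i=0\}$, and let $s_1,\dots,s_k\in W_k$ be the normalized projections of the coordinate vectors. They sum to zero and are permuted by the symmetric group $\mathfrak S_k$. For $i\ne j$, we have $\langle s_i,s_j\rangle=-1/(k-1)$ and $\|s_i-s_j\|=\delta_k$. The sequence $\delta_k$ decreases from $2$ to $\sqrt2$.

**Cohomology.** We use the following standard facts, in which $\ell$ is an odd prime.

- **(T1)** $\iota^*:H^q(\mathcal M;\mathbb F_2)\to H^q(S^q;\mathbb F_2)$ is onto. In particular, $\iota:S^q\to\mathcal M$ is not null-homotopic.
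- **(T2)** If $q$ is even, some $\kappa\in H^q(\mathcal M;\mathbb F_\ell)$ restricts to the orientation generator $u$ of $S^q$ and satisfies $\kappa^2=0$.
- **(T3)** If $q$ is odd and $p\ge2$, then $\iota^*:H^{2q+1}(\mathcal M;\mathbb F_\ell)\to H^{2q+1}(\mathrm{St}(q+2,2);\mathbb F_\ell)$ is onto.
- **(T4)** $\mathrm{St}(n,j)$ is $(n-j-1)$-connected. If $n$ is odd and $j$ is even, its reduced $\mathbb F_\ell$-cohomology vanishes below degree $2(n-j)+1$.

Facts (T1), (T3) and (T4) follow from the cell structure in [20, §3.D]. For (T2), take half the Euler class of the bundle with fibre $\ker X^\top$ at $X$. This bundle restricts to $TS^q$. It is stably trivial, so the square of its Euler class, a Pontryagin class, vanishes [21].

## 3. Aggregation framework

### 3.1. Problem formulation

Consider one communication round with $k\ge2$ participating clients. They return a *profile* $\mathbf X=(X_1,\dots,X_k)\in\mathcal M^k$. Define

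$$\operatorname{diam}\mathbf X=\max_{i,j}\|X_i-X_j\|,\qquad \mathcal C_k(D)=\{\mathbf X:\operatorname{diam}\mathbf X\le D\}.$$

An *equal-weight rule at level $D$* is a map $\Phi:\mathcal C_k(D)\to\mathcal M$. A *weighted rule at level $D$* is a map $\Phi:\Delta_k\times\mathcal C_k(D)\to\mathcal M$, where $\Delta_k$ is the simplex of weights, such as relative dataset sizes. The previous iterate, the training history and any random seed are held fixed, so $\Phi$ may depend on them arbitrarily.

Weighted RFedProj is

$$\Phi(w;\mathbf X)=\operatorname{uf}\Big(\sum_i w_iX_i\Big).\tag{2}$$

The rule of [1] is the case $w_i=1/k$.

### 3.2. Proposed server aggregation strategy

Since $\delta_{k-1}>\delta_k$, the server would gain from discarding one client. The difficulty is to do so continuously and without using client labels. We rely on the following result.

**Theorem 3.1** ([17, Theorem 1.1]). *Suppose $k$ is neither a prime power nor twice a prime power. Then every compact Hausdorff space with a free $\mathfrak S_k$-action has a continuous equivariant map to $\mathbb R^k$ whose image contains no constant vector.*

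**RFedDrop.** For such $k$ and $D<\delta_{k-1}$, put $c=(1-D^2/\delta_{k-1}^2)^{1/2}$ and $\operatorname{sep}\mathbf X=\min_{i\ne j}\|X_i-X_j\|$. Theorem 3.1 gives a map $g$ on $\{\mathbf X\in\mathcal C_k(D):\operatorname{sep}\mathbf X\ge c/4\}$. Let $\chi\in[0,1]$ be a continuous function of $\operatorname{sep}\mathbf X$, equal to $0$ on $[0,c/4]$ and to $1$ on $[c/2,\infty)$. The server applies (2) with

$$w_i(\mathbf X)=\frac{1-\chi}{k}+\chi\,\frac{g_i-\min_l g_l}{\sum_j(g_j-\min_l g_l)},\tag{3}$$

omitting the second term where $\chi=0$. Its only input is $\mathbf X$, so this is an equal-weight rule.

## 4. Tolerance analysis

### 4.1. Assumptions

A rule is *admissible* if it meets the following three conditions.

**Assumption 4.1** (Continuity). The map $\Phi$ is continuous.

**Assumption 4.2** (Consistency). On a profile $(X,\dots,X)$, whatever the weights, the rule returns $R(X)$, where $R:\mathcal M\to\mathcal M$ is homotopic to the identity.

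Unanimous rules, for which $R(X)=X$, are consistent. It even suffices that $R(X)v\ne-Xv$ for all $X$ and all $v\ne0$, since $\operatorname{uf}((1-t)X+tR(X))$ is then a homotopy. On spheres, this weakening appears in [23].

**Assumption 4.3** (Impartiality). An equal-weight rule is invariant under permutations of the clients. A weighted rule takes the same value on two profiles that agree on the support of $w$.

This excludes the rule that always returns $X_1$. No symmetry is required of weighted rules.

### 4.2. Main results

Set $\delta_\star=\delta_{\min\{k,q+2\}}$.

**Theorem 4.4** (Exact tolerance of RFedProj). *Let $D=\operatorname{diam}\mathbf X$.*

*(a) If $D<\delta_\star$, every weighted mean of $\mathbf X$ has full rank. Some profile with $D=\delta_\star$ has a rank-deficient weighted mean, with equal weights if $k\le q+2$.*

*(b) If $q\ge2$ and $D<\delta_\star$, then for all $w\in\Delta_k$,*

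$$\sigma_{\min}\Big(\sum_iw_iX_i\Big)^2\ \ge\ 1-\frac{D^2}{\delta_{\min\{k,q+1\}}^2}.\tag{4}$$

*Equality is attained for every such $D$.*

By (1), the bound (4) controls how much RFedProj amplifies perturbations of the client models. For $k\ge q+2$, its right-hand side exceeds $(q+1)^{-2}$. The amplification then stays below $q+1$ all the way to the threshold.

**Theorem 4.5** (Weighted rules). *For all $d>p$ and $k\ge2$, an admissible weighted rule at level $D$ exists if and only if $D<\delta_\star$.*

Whenever any admissible weighted rule exists, RFedProj is therefore one. In particular, Fréchet means and Karcher flows cannot improve on it.

RFedRL is defined on all profiles, because $X_t+\xi$ has full rank for every tangent vector $\xi$ at $X_t$. It escapes Theorem 4.5 by violating consistency. For example, if all clients return $X_t$ with its first column negated, their lifts vanish and the server keeps $X_t$.

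**Theorem 4.6** (Equal weights). *Let $2k\le q+3$, so that $\delta_\star=\delta_k$.*

*(a) Suppose $k$ is a prime power, or $q$ is even and $k$ is twice a prime power. Then an admissible equal-weight rule at level $D$ exists if and only if $D<\delta_k$.*

*(b) Suppose $k$ is neither a prime power nor twice a prime power. Then RFedDrop is admissible and unanimous at every level $D<\delta_{k-1}$, so it tolerates strictly more than RFedProj.*

Allowing small discontinuities does not help in case (a).

**Corollary 4.7** (Unavoidable jumps). *Under the hypotheses of Theorem 4.6(a), let $\Phi:\mathcal C_k(\delta_k)\to\mathcal M$ be any symmetric unanimous map. Then there are arbitrarily close profiles whose images are at distance at least $\delta_{q+2}>\sqrt2$.*

### 4.3. Proof outline

The analysis has four steps. Full proofs are in the Supplementary material (Sections S1–S5).

#### 4.3.1. Conditioning of weighted means

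Let $\sigma(\mathbf X)=\min_{w\in\Delta_k}\sigma_{\min}(\sum_iw_iX_i)$. One column can move in $q+1$ dimensions while the others stay fixed. Using more dimensions forces the other columns to move, and the next lemma shows that this never pays.

**Lemma 4.8** (Jung inequality for frames). *For any profile, with $D=\operatorname{diam}\mathbf X$ and $\sigma=\sigma(\mathbf X)$:*

*(a) $D^2\ge(1-\sigma^2)\delta_k^2$;*

*(b) if $\sigma=0$, then $D\ge\delta_{q+2}$;*

*(c) if $\sigma>0$ and $q\ge2$, then $D^2\ge(1-\sigma^2)\delta_{q+1}^2$.*

Part (a) is the usual variance bound, and parts (b) and (c) are the new inequalities. Together they give the guarantees in Theorem 4.4.

For sharpness, give weight $1/j$ to $j$ clients, and let the others copy the first client with weight zero. In Theorem 4.4(a), take $j=\min\{k,q+2\}$, embed $W_j$ in $\mathbb R^{q+1}$, and set $X_i=\iota(s_i)$. In Theorem 4.4(b), take $j=\min\{k,q+1\}$ and $X_i=\iota(\rho s_i+\sqrt{1-\rho^2}\,e)$, where $\rho=D/\delta_j$ and $e\perp W_j$ is a unit vector.

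#### 4.3.2. Contracting a sphere

**Lemma 4.9.** *If $k\le q+2$ and an admissible weighted rule exists at level $\delta_k$, then $\iota:S^q\to\mathcal M$ is null-homotopic.*

This conclusion contradicts (T1). A rule for $k>q+2$ clients gives one for $q+2$ clients by adding copies of $X_1$ with weight zero. Since rules restrict to lower levels, Theorem 4.5 follows from Theorem 4.4(a).

#### 4.3.3. Equilateral profiles

Lemma 4.9 deforms the weights. When they are fixed, we instead test the rule on a family of equilateral profiles and exploit its symmetry.

**Lemma 4.10.** *Under the hypotheses of Theorem 4.6(a), no admissible equal-weight rule exists at level $\delta_k$.*

For prime powers, the obstruction is an Euler class. For twice an odd prime power, it comes from the relation $\kappa^2=0$.

#### 4.3.4. Discarding one client

**Lemma 4.11.** *With the weights (3), the mean has full rank on all of $\mathcal C_k(D)$, and RFedDrop is admissible and unanimous.*

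Theorem 4.6 follows from Lemmas 4.10 and 4.11 and Theorem 4.4(a).

Some upper bound on $k$ is necessary in Theorem 4.6(a). Indeed, let $q\ge2$, $k=q+2$ and $\delta_{q+2}\le D<\delta_{q+1}$. By Lemma 4.8(c), the set $\{\sigma=0\}$ is open and closed in $\mathcal C_k(D)$. Returning a constant there and RFedProj elsewhere is admissible, whatever the prime factors of $k$.

## 5. Application to FedSPDNet

Table 2 evaluates the thresholds for the BiMap layers used in [1], under full participation. It involves no new experiments.

**Table 2:** Tolerance of RFedProj in the configurations of [1].

| Dataset | $(d,p)$ | $q$ | $k$ | $\delta_\star$ | Proved optimal among |
|---|---|---|---|---|---|
| Weibo2014 | (60, 22) | 38 | 5 / 10 | 1.581 / 1.491 | both kinds of rule |
| Schirrmeister2017 | (128, 24) | 104 | 7 / 14 | 1.528 / 1.468 | both kinds of rule |
| PhysionetMI | (64, 18) | 46 | 53 / 106 | 1.429 | weighted rules |

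For PhysionetMI with partial participation and $k\le24$, equal-weight RFedProj is suboptimal exactly for $k\in\{12,15,20,21,24\}$. The proved gain is small, from $1.477$ to $1.483$ at $k=12$. RFedDrop establishes suboptimality and is not intended as a practical replacement.

## 6. Conclusion

We determined how much client disagreement the projected mean tolerates on the Stiefel manifold. Among admissible weighted rules it is optimal for every number of clients. With equal weights, even $q$ and $2k\le q+3$, it is optimal exactly for prime powers and their doubles. Three equal-weight questions remain open: twice an odd prime power when $q$ is odd, the classification for larger $k$, and the optimal threshold when RFedProj can be beaten.

## Supplementary material

### S1. Proof of Lemma 4.8

We may assume $\sigma<1$. Choose $w\in\Delta_k$ and a unit vector $v$ with $\|\sum_iw_iX_iv\|=\sigma$. Let $X$ equal $X_i$ with probability $w_i$, and let primes denote an independent copy. The singular values of $\mathbb EX$ lie in $[0,1]$, and the smallest is $\sigma$. Hence

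$$1-\sigma^2\le p-\|\mathbb EX\|^2=\tfrac12\mathbb E\|X-X'\|^2\le\tfrac12\Big(1-\sum_iw_i^2\Big)D^2\le\frac{D^2}{\delta_k^2},$$

which is (a).

**Normalization.** Multiplying all $X_i$ on the right by one orthogonal matrix changes neither $D$ nor $\sigma$. By the singular value decomposition, we may assume that $v$ is the last coordinate vector and that $\mathbb EX$ has columns $\sigma_af_a$, with $f_1,\dots,f_p$ orthonormal and $\sigma_p=\sigma$. Write $X=[Z,x]$, where $Z$ has columns $z_1,\dots,z_{p-1}$, and put

$$\rho=\sqrt{1-\sigma^2},\qquad y=(x-\sigma f_p)/\rho.$$

Then $\mathbb Ey=0$. If $\sigma=0$, then $y=x$ is a unit vector.

If $\sigma>0$, the choice of $w$ makes $\sigma f_p$ the point of $\operatorname{conv}\{X_iv\}$ nearest to the origin. Thus $\langle X_iv,f_p\rangle\ge\sigma$ for all $i$. The weighted average of these numbers is $\sigma$, so $\langle x,f_p\rangle=\sigma$ almost surely. Hence $y$ is a unit vector orthogonal to $f_p$.

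Let $L$ be the orthogonal complement of $f_1,\dots,f_{p-1}$ if $\sigma=0$, and of $f_1,\dots,f_p$ if $\sigma>0$. Its dimension $n$ is $q+1$ or $q$, respectively. In both (b) and (c), we have $n\ge2$.

**Two estimates.** Put $C=\mathbb E\,yy^\top$ and $t=\sum_{a<p}f_a^\top Cf_a$. The compression of $C$ to $L$ has trace $1-t$, so

$$\mathbb E\langle y,y'\rangle^2=\|C\|^2\ge(1-t)^2/n.\tag{5}$$

For $a<p$, the vectors $z_a$ and $x$ are orthonormal. Jensen's and Bessel's inequalities give

$$\sigma_a^2\le\mathbb E\langle z_a,f_a\rangle^2\le1-\mathbb E\langle x,f_a\rangle^2=1-\rho^2f_a^\top Cf_a.$$

Summing over $a<p$ yields

$$p-1-\|\mathbb EZ\|^2\ge\rho^2t.\tag{6}$$

**The multiplier.** Almost surely,

$$\tfrac12D^2\ge\tfrac12\|X-X'\|^2=\rho^2(1-\langle y,y'\rangle)+p-1-\langle Z,Z'\rangle.$$

Multiply by $1-\langle y,y'\rangle$, which is nonnegative and has mean $1$, and take expectations:

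$$\tfrac12D^2\ge\rho^2(1+\|C\|^2)+p-1-\|\mathbb EZ\|^2+\|\mathbb E(Z\otimes y)\|^2.$$

Drop the last term and apply (5) and (6). Since $n\ge2$,

$$\tfrac12D^2\ge\rho^2\Big(1+t+\frac{(1-t)^2}{n}\Big)\ge\rho^2\Big(1+\frac1n\Big)=\tfrac12\rho^2\delta_{n+1}^2.$$

This proves (b) and (c). ∎

### S2. Proof of Lemma 4.9

We identify $S^q$ with its image under $\iota$ and embed $W_k$ in $\mathbb R^{q+1}$. A profile of unit vectors lies in $\mathcal C_k(\delta_k)$ exactly when its inner products are at least $-1/(k-1)$.

For $x\in S^q$, write $x=z+a$ with $a\in W_k$ and $z\perp W_k$. Define

$$y_i(x)=z+\|a\|s_i.$$

The profile $\mathbf y(x)$ lies in $\mathcal C_k(\delta_k)$, and equals $(x,\dots,x)$ when $a=0$. For $a\ne0$, let $w(x)\in\Delta_k$ be proportional to $(\max\{\langle a,s_i\rangle,0\})_i$. This vector is nonzero because the $s_i$ span $W_k$ and sum to zero.

We define two homotopies. Both are set equal to $R(x)$ wherever $a=0$.

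**Moving the weights.** With $e_1=(1,0,\dots,0)$, put

$$H_t(x)=\Phi\big((1-t)e_1+t\,w(x);\ \mathbf y(x)\big).$$

Assumptions 4.2 and 4.3 give $H_0(x)=R(y_1(x))$. The map $y_1$ takes values in the hemisphere $\{\langle\cdot,s_1\rangle\ge0\}$, so $H_0$ is null-homotopic.

**Moving the models.** Call $i$ *active* if $w_i(x)>0$. For active $i$,

$$\langle y_i,x\rangle=\|z\|^2+\|a\|\langle a,s_i\rangle>0.$$

Let $y_i^t$ be the normalization of $(1-t)y_i+tx$. For $t<1$, it is the normalization of $y_i+\lambda x$, with $\lambda=t/(1-t)$. For active $i$ and $j$,

$$\|y_i+\lambda x\|\ge1,\qquad\langle y_i+\lambda x,y_j+\lambda x\rangle\ge\langle y_i,y_j\rangle\ge-\frac1{k-1}.$$

Hence $\langle y_i^t,y_j^t\rangle\ge-1/(k-1)$. Fill the inactive positions with a copy of an active entry to obtain $\mathbf y^t(x)\in\mathcal C_k(\delta_k)$, and put

$$K_t(x)=\Phi(w(x);\mathbf y^t(x)).$$

By Assumption 4.3, the filling does not affect the value, and $K_0=H_1$. Moreover, $K_1(x)=R(x)$.

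**Continuity.** Let $(x_n,t_n)\to(x,t)$. The corresponding inputs of $\Phi$, with arbitrary weights where $a=0$, lie in a compact set. Consider any limit point of these inputs. If $x$ has $a=0$, its profile is $(x,\dots,x)$. Otherwise, it has the weights prescribed at $(x,t)$ and the prescribed entries on their support. In both cases, $\Phi$ takes the prescribed value there. Thus $H$ and $K$ are continuous.

It follows that $\iota\simeq R\circ\iota\simeq H_0$ is null-homotopic. ∎

### S3. Proof of Lemma 4.10

Write $W=W_k$ and $r=q+2-k$. The hypothesis $2k\le q+3$ says that $r\ge k-1$. Below, $\ell$ is a prime, $\Gamma=(\mathbb Z/\ell)^a$ with $a\ge1$, and cohomology has coefficients in $\mathbb F_\ell$. For odd $\ell$, the group $\Gamma$ has odd order and preserves all the orientations involved.

#### S3.1. Nonvanishing of Euler classes

Let $E$ be an orthogonal representation of $\Gamma$ with no nonzero fixed vector. Its Euler class $e(E)\in H^*(B\Gamma)$ is a product of nonzero linear forms in a polynomial subalgebra, so it is not nilpotent.

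Suppose $\Gamma$ acts freely on a manifold $V$ whose reduced cohomology vanishes below degree $m$. The Serre spectral sequence shows that

$$H^i(B\Gamma)\to H^i(V/\Gamma)\ \text{ is bijective for } i<m \text{ and injective for } i=m.\tag{7}$$

We use the same symbol for a class and its image. We write $\operatorname{Iso}$ for the Stiefel manifold of linear isometric embeddings.

**Lemma S3.1.** *Let $\ell$ be odd, let $E$ be faithful with no nonzero fixed vector, let $r\ge2$ be even, and put $n=\dim E+1+r$. Let $V=\operatorname{Iso}(\mathbb R\oplus E,\mathbb R^n)$, with $\Gamma$ acting trivially on $\mathbb R$. Let $\varepsilon\in H^r(V/\Gamma)$ be the Euler class of the orthogonal complement bundle. Then $y\varepsilon\ne0$ for every nonzero $y\in H^i(B\Gamma)$ with $i\le2r$.*

*Proof.* Since $\ell$ is odd, $\dim E$ is even and $n$ is odd. By (T4), the reduced cohomology of $V'=\operatorname{Iso}(E,\mathbb R^n)$ vanishes below degree $2r+3$. By (7), $y$ is nonzero in $H^*(V'/\Gamma)$.

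Restriction to $E$ defines an oriented $S^r$-bundle $V/\Gamma\to V'/\Gamma$, whose vertical tangent bundle is the complement bundle. Thus $\varepsilon$ restricts to twice a generator on each fibre. By the Leray–Hirsch theorem, $1$ and $\varepsilon$ form a basis of $H^*(V/\Gamma)$ over $H^*(V'/\Gamma)$. ∎

#### S3.2. The test family

Suppose $\Phi$ is an admissible equal-weight rule at level $\delta_k$. We use one of two Euclidean bundles $\xi\to B$ of rank $q+1$.

- **Case A.** $B$ is a point, and the sphere bundle is $S(\xi)=S^q$.
- **Case B.** $B=S^{q+1}$ and $\xi=TB$, so that $S(\xi)=\mathrm{St}(q+2,2)$.

In each case, $\iota$ embeds $S(\xi)$ isometrically in $\mathcal M$. Let

$$V=\{(b,A):b\in B,\ A\in\operatorname{Iso}(W,\xi_b)\}.$$

Let $\nu\to V$ be the rank-$r$ bundle with fibre $\xi_b\cap A(W)^\perp$, and let $N$ be its unit disc bundle. For $(b,A,z)\in N$, set

$$X_i=\iota\big(b,\ z+\sqrt{1-\|z\|^2}\,As_i\big),\qquad F(b,A,z)=\Phi(X_1,\dots,X_k).$$

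The pairwise distances equal $\sqrt{1-\|z\|^2}\,\delta_k$, so $F$ is defined and continuous. The group $\mathfrak S_k$ acts freely on $N$ by precomposing $A$. This permutes the $X_i$, so $F$ is invariant.

On $\partial N$ the profile is unanimous. Writing $\pi(b,A,z)=(b,z)$, we have

$$F=R\circ\iota\circ\pi\quad\text{on }\partial N.\tag{8}$$

For $\Gamma\subset\mathfrak S_k$, let $U$ and $\varepsilon$ be the Thom and Euler classes of $\nu$ over $V/\Gamma$. The pullback of $\xi$ to $V/\Gamma$ is the sum of $\nu$ and the bundle associated with $W$.

#### S3.3. Prime powers

Let $k=\ell^a$. Identify the clients with $\Gamma$, acting on itself by translation. Then $W$ is faithful and has no nonzero fixed vector. Use Case A if $\ell=2$, if $q$ is even, or if $p=1$. Use Case B otherwise.

Let $\omega$ generate the top cohomology of $S(\xi)$. By (T1)–(T3), or trivially when $p=1$, it is the restriction of a class on $\mathcal M$. By (8) and $R\simeq\mathrm{id}$, the class $\pi^*\omega$ extends from $\partial N/\Gamma$ to $N/\Gamma$. Its coboundary in $H^*(N/\Gamma,\partial N/\Gamma)$ is therefore zero.

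On the other hand, $\pi$ is a map of pairs to $(D(\xi),S(\xi))$, where $D(\xi)$ is the disc bundle. The coboundary of $\omega$ is a nonzero multiple of $U_\xi\beta$, where $U_\xi$ is the Thom class of $\xi$ and $\beta$ generates the top cohomology of $B$. The splitting of $\xi$ gives $\pi^*U_\xi=\pm U\,e(W)$. By naturality and the Thom isomorphism,

$$e(W)\,\beta=0\quad\text{in }H^*(V/\Gamma).\tag{9}$$

In Case A, $\beta=1$ and $V=\mathrm{St}(q+1,k-1)$ is $(r-1)$-connected. The class $e(W)$ has degree $k-1\le r$, so (7) contradicts (9).

In Case B, $q$ and $k$ are odd, so $r$ is even, and $V=\operatorname{Iso}(\mathbb R\oplus W,\mathbb R^{q+2})$. Since $B$ is an even-dimensional sphere, we may take $2\beta=e(\xi)$, which pulls back to $\pm e(W)\varepsilon$. Then (9) gives $e(W)^2\varepsilon=0$. This contradicts Lemma S3.1, because $2(k-1)\le2r$.

#### S3.4. Twice an odd prime power

Let $k=2\ell^a$ with $\ell$ odd, and let $q$ be even. Then $r$ is even. Use Case A, and identify the clients with $\Gamma\times\{+,-\}$.

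Let $\Gamma$ act by translation, and let $\theta$ exchange the signs. We have $W=\mathbb Rb_0\oplus E$, where $b_0$ is the normalized difference of the indicator vectors of the two halves. The representation $E$ is faithful, has dimension $k-2$, and has no nonzero fixed vector.

The permutation $\theta$ commutes with $\Gamma$. It therefore acts on $V/\Gamma$ and fixes every class coming from $B\Gamma$. It is a product of an odd number of transpositions, so it reverses the orientation of $W$, and hence that of $\nu$. Thus

$$\theta^*U=-U,\qquad\theta b_0=-b_0.\tag{10}$$

**The glued space.** Let $Y$ be obtained by gluing $N/\Gamma$ to $S^q$ along $\pi:\partial N/\Gamma\to S^q$. By (8), $F$ defines a $\theta$-invariant map $Y\to\mathcal M$, equal to $R\circ\iota$ on $S^q$. The formulas

$$f_\pm(A,z)=z\pm\sqrt{1-\|z\|^2}\,Ab_0$$

define two retractions $Y\to S^q$, which $\theta$ exchanges.

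Since $S^q$ is a retract of $Y$, the kernel of $H^*(Y)\to H^*(S^q)$ is $H^*(Y,S^q)$. By excision and the Thom isomorphism, this kernel is $U\cdot H^*(V/\Gamma)$. Its product is $(Uy)(Uy')=U\varepsilon yy'$, and $Uy$ restricts to $\varepsilon y$ on the zero section.

Now $q-r=k-2<r$. By (7), every degree-$q$ element of the kernel has the form $Uy$ with $y\in H^{k-2}(B\Gamma)$. By (10), $\theta^*$ acts on all such elements as $-1$.

**The class of the rule.** Put $u_\pm=f_\pm^*u$, and take $\kappa$ from (T2). The class $2F^*\kappa-u_+-u_-$ restricts to zero on $S^q$ and is $\theta$-invariant. It therefore equals its own negative. Since $\ell$ is odd,

$$2F^*\kappa=u_++u_-.$$

These classes have even degree, and $\kappa^2=u_+^2=u_-^2=0$. Squaring gives $u_+u_-=0$, and hence

$$(u_+-u_-)^2=0.\tag{11}$$

**The contradiction.** Write $u_+-u_-=Uy_0$ with $y_0\in H^{k-2}(B\Gamma)$. On the zero section, $f_-=-f_+$, and the antipodal map of $S^q$ has degree $-1$. There, the bundle $f_+^*TS^q$ has fibre $(Ab_0)^\perp=A(E)\oplus\nu_A$. Restricting to the zero section therefore gives

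$$\varepsilon y_0=2f_+^*u=f_+^*e(TS^q)=\pm e(E)\,\varepsilon.$$

Lemma S3.1 yields $y_0=\pm e(E)$. Since $2(k-2)\le2r$, the same lemma shows that

$$(u_+-u_-)^2=U\,\varepsilon\,e(E)^2\ne0.$$

This contradicts (11). Twice a power of $2$ is covered by Section S3.3, so the proof is complete. ∎

### S4. Proof of Lemma 4.11

By Lemma 4.8(a), a weighted mean of at most $k-1$ models with diameter at most $D$ has smallest singular value at least $c$.

If $\operatorname{sep}\mathbf X\ge c/2$, then $\chi=1$ and one weight in (3) vanishes. The mean therefore has full rank.

If $\operatorname{sep}\mathbf X\le c/2$, replace one member of a closest pair by the other. This leaves at most $k-1$ distinct models and moves any weighted mean by at most $c/2$. The original mean thus has smallest singular value at least $c/2$.

The weights (3) are continuous, since the fraction multiplying $\chi$ is bounded and is continuous on the domain of $g$. They are equivariant because $g$ is. The rule is therefore continuous and symmetric. On unanimous profiles it returns the common model. ∎

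### S5. Proof of Corollary 4.7

We adapt the smoothing argument of Dubins and Schwarz [19], with Theorem 4.4 in place of the spherical Jung theorem. Suppose that, for some $\eta>0$, profiles with $\max_i\|X_i-X_i'\|<\eta$ always have images at distance less than $\delta_{q+2}$.

Cover the compact metric quotient $\mathcal C_k(\delta_k)/\mathfrak S_k$ by finitely many open balls of radius $\eta/2$, with centres $\mathbf c_j$. Choose a subordinate partition of unity $(\varphi_j)$, and put

$$A(\mathbf X)=\sum_j\varphi_j(\mathbf X)\,\Phi(\mathbf c_j).$$

The point $\Phi(\mathbf X)$ and the points $\Phi(\mathbf c_j)$ with $\varphi_j(\mathbf X)>0$ form a finite set of diameter less than $\delta_{q+2}$. By Lemma 4.8(b), its convex hull contains only full-rank matrices.

Hence $\operatorname{uf}\circ A$ is a continuous symmetric rule at level $\delta_k$. It is consistent, by the homotopy $\operatorname{uf}\big((1-t)X+tA(X,\dots,X)\big)$. This contradicts Theorem 4.6(a). ∎
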